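# STEPSIZE LIMITS FOR INERTIAL SPLITTING METHODS THAT REUSE FORWARD VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study splitting methods for $0\in(A+B)x$, with $B$ an $L$-Lipschitz operator, that combine constant nonnegative inertia with a fixed weighted sum of the last $m$ values of $B$. When only $A+B$ is assumed maximally monotone, we determine the supremum of the admissible stepsizes over all $m$ and all weights. For one inertial parameter $\alpha<1/3$ it equals $\sqrt{(1-3\alpha)(1+\alpha)}/(2L)$, and the unique optimal weights involve only the last three values. Longer memories are ruled out by nonlinear problems with periodic orbits. When $A$ is maximally monotone and $B$ is monotone, the last three values never allow a stepsize above $(1-\alpha)/(2L)$, and we reach this limit for $\alpha\le1/5$. In that setting, the last four values allow stepsizes larger than $1/(2L)$.

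**Keywords:** monotone inclusion, splitting method, inertial effect, optimal stepsize, periodic orbit.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A\colon\mathcal H\to2^{\mathcal H}$, and let $B\colon\mathcal H\to\mathcal H$ be $L$-Lipschitz. We are concerned with the problem

$$\text{find }\overline x\in\mathcal H\text{ such that }0\in(A+B)\overline x, \tag{1.1}$$

which is always supposed to be solvable. We distinguish two hypotheses, the first of which implies the second:

- **(M)** $A$ is maximally monotone and $B$ is monotone;
- **(S)** the sum $A+B$ is maximally monotone.

Under (M), Tseng's method [2] converges for stepsizes $\gamma<1/L$ and evaluates $B$ twice per iteration. The forward-reflected-backward method (FRB) of Malitsky and Tam [3] evaluates $B$ once and converges for $\gamma<1/(2L)$. Shehu [4] showed that this constant is sharp for FRB. With an inertial parameter $\alpha\ge0$, FRB converges for $\gamma<(1-3\alpha)/(2L)$, and (S) suffices for this [5, Corollary 4.1]; see also [3, Section 4]. Another generalization of FRB is studied in [6].

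Dung, Hoa, Hue and Thao [1] combined inertia with a third stored value of $B$:

$$x_{k+1}=J_{\gamma A}\Big[x_k+\alpha(x_k-x_{k-1})-\gamma\Big(\frac52Bx_k-2Bx_{k-1}+\frac12Bx_{k-2}\Big)\Big]. \tag{1.2}$$

They proved weak convergence under (M) for $\gamma<(1-3\alpha)/(3L)$. Their proof uses only (S), because it adds the monotonicity inequalities of $A$ and $B$ at the same pair of points.

Stored values require no new evaluations. We therefore ask how far this idea can enlarge the stepsize when the number of values and their constant weights are free. We obtain three answers.

1. Under (S), we find the exact limit over all weights of any length, for any constant nonnegative inertia (Theorem 3.1). With $d$ inertial terms, the limit, when positive, is reached by a unique weight vector, of length $d+2$. For the inertia in (1.2) with $\alpha<1/3$, the limit is $\sqrt{(1-3\alpha)(1+\alpha)}/(2L)$. We also find the exact limit of (1.2) under (S). Its weights are optimal only at $\alpha=1/5$ (Corollary 3.1).
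2. Under (M), with the inertia in (1.2), no weights on the last three values guarantee convergence for $\gamma\ge(1-\alpha)/(2L)$. For $\alpha\le1/5$, a unique choice allows every smaller stepsize (Theorem 3.2).
3. Under (M), weights on the last four values pass the threshold $1/(2L)$, even without inertia (Theorem 3.3). Thus the barrier in the first answer does not extend to (M).

Our convergence proof is an argument with integral quadratic constraints [7], a tool applied to optimistic methods in [8], [9]. Duality on roots of unity and its link with periodic orbits come from absolute stability theory [10]-[12]. Related cycles for the heavy ball method appear in [13]. The new point is that the absence of cycles yields one function with nonnegative Fourier coefficients. The argument of Szegő's prediction theorem [14] then bounds the stepsize for all weights at once.

## 2. Preliminaries

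We write $\langle\cdot\mid\cdot\rangle$ for the scalar product and $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent. We use the following facts from [15].

- Hypothesis (M) implies (S), and a continuous monotone map on $\mathcal H$ is maximally monotone.
- A maximally monotone operator has an everywhere defined nonexpansive resolvent. Its graph is sequentially closed in the weak-strong topology.
- (Opial's lemma.) Let $Z\ne\varnothing$. If $\|x_k-x\|$ converges for every $x\in Z$, and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.

Kirszbraun's theorem [16] states that a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

On the unit circle we write $z=e^{i\theta}$ and $u=1-\cos\theta$, so that $|1-z|^2=2u$. The symbol $\int f$ denotes the mean $\frac1{2\pi}\int_0^{2\pi}f\,d\theta$. By the Fejér–Riesz theorem [14], a strictly positive cosine polynomial of degree $d$ equals $g|D(z)|^2$. Here $g>0$, and $D$ is a real polynomial of degree $d$ with $D(0)=1$ and no zeros in the closed unit disc.

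**Definition 2.1.** *The class $\mathcal P$ consists of the functions $\sum_{n\ge0}a_n\cos n\theta$ with $a_n\ge0$ and $\sum a_n<\infty$.*

This class is closed under sums and products. It contains the kernels

$$F_j=|1+z+\dots+z^{j-1}|^2=\frac{1-\cos j\theta}{u},\qquad j\ge1.$$

**Lemma 2.1.** *Let $f,f_1\in\mathcal P$.*

1. *If $a>f(0)$, then $1/(a-f)\in\mathcal P$.*
2. *We have $\int ff_1\ge\int f\int f_1$, and $\sum_{l=0}^{N-1}f(2\pi l/N)\ge0$ for all $N\ge1$.*
3. *A bounded, measurable, even function with nonnegative cosine coefficients agrees almost everywhere with a member of $\mathcal P$.*

*Proof.* The first claim follows from the geometric series, and the second from termwise integration and summation. For the third, the Fejér means at $0$ are bounded by the supremum norm, so the coefficients are summable. □

## 3. Optimal weights and convergence

We consider the following family of methods.

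**Algorithm 3.1.** *Let $d\ge0$ and $\alpha_1,\dots,\alpha_d\ge0$. Let $c=(c_1,\dots,c_m)\in\mathbb R^m$ satisfy $\sum c_j=1$, and let $0<\gamma L<1$. Put $n_0=\max\{d+1,m\}$. Given $x_0,\dots,x_{n_0-1}\in\mathcal H$, iterate*

$$x_{k+1}=J_{\gamma A}\Big[x_k+\sum_{j=1}^d\alpha_j(x_{k+1-j}-x_{k-j})-\gamma\sum_{j=1}^mc_jBx_{k+1-j}\Big]. \tag{3.1}$$

We begin with some comments and notation.

1. The iteration is well defined under (S). Indeed, $x\in J_{\gamma A}y$ means that $x$ is a fixed point of the strict contraction $J_{\gamma(A+B)}(y+\gamma B\,\cdot)$.

2. A value of $\gamma L$ is *admissible* under a hypothesis if the iterates converge weakly to a solution for every space, every problem satisfying that hypothesis, and all starting values. Values below an admissible one are admissible, since $L$ may be overestimated. We write $s_M(c)$ and $s_S(c)$ for the suprema of the admissible values under (M) and (S), with $\sup\varnothing=0$. Thus $s_S\le s_M$. Trailing zeros of $c$ are ignored. **In all proofs we rescale so that $L=1$.**

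3. Put $\sigma=\sum\alpha_j$ and
$$\rho(z)=(1-z)\Big(1-\sum_{j=1}^d\alpha_jz^j\Big),\qquad h(z)=\sum_{j=1}^mc_jz^j.$$
With the delay $(Tx)_k=x_{k-1}$, iteration (3.1) reads $0\in\rho(T)x+\gamma Ax+\gamma h(T)Bx$. On the circle,
$$\operatorname{Re}\rho=up,\qquad p(\theta)=1-\sum_{j=1}^d\alpha_j\Big(1+2\sum_{n=1}^j\cos n\theta\Big).$$
Note that $1-p\in\mathcal P$, $\int p=1-\sigma$, and $\min p=p(0)=1-\sum(2j+1)\alpha_j$.

4. We call $c$ *balanced* if $\sum jc_j=0$. Equivalently, $h=1-(1-z)^2D$ for a real polynomial $D$ with $D(0)=1$. We then put $q=zD$, so that $h=1+2uq$ on the circle. The balanced weights of length at most three are
$$c^\beta=(2+\beta,\,-1-2\beta,\,\beta),\qquad D=1-\beta z.$$
FRB corresponds to $\beta=0$, and (1.2) to $\beta=1/2$.

We need three lemmas. The first extends the rotation example of [4].

**Lemma 3.1.** *If $\gamma L|\operatorname{Im}h|\ge up$ at some $\theta\in(0,2\pi)$, then (3.1) has a nonconvergent orbit on a linear problem in $\mathbb R^2$ satisfying (M). In particular, $s_M(c)=0$ unless $c$ is balanced.*

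*Proof.* Choose $b=\pm i$ with $\operatorname{Re}(h(z)b)=-|\operatorname{Im}h(z)|$, and put $a=-\rho(z)/\gamma-h(z)b$. Then $\operatorname{Re}a\ge0$. Multiplication by $a$ and by $b$ on $\mathbb C=\mathbb R^2$ defines operators $A$ and $B$ satisfying (M), and $x_k=z^{-k}$ is an orbit. For the last claim, use $\operatorname{Im}h=\theta\sum jc_j+O(\theta^3)$ and $up=O(\theta^2)$. □

**Lemma 3.2.** *Let $c$ be balanced, let $\ell>0$, and let $\varphi$ be a finite nonnegative combination of the kernels $F_j$. Suppose that*

$$\gamma L\Big(\ell+\frac{|q-\varphi|^2}{\ell}\Big)<p\quad\text{on the unit circle}. \tag{3.2}$$

*Then $\gamma L$ is admissible under (M). If $\varphi=0$, it is admissible under (S).*

*Proof.* Fix any solution. After a translation, and after moving a constant from $B$ to $A$, we may assume that this solution is $0$ and that $B0=0$. For a sequence $\xi$, define

$$W(\xi)=-\gamma^{-1}\rho(T)\xi+(1-h(T))B\xi.$$

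The iterates satisfy $w_k:=W(x)_k\in(A+B)x_k$ for $k\ge n_0$. Hence $\langle w_k\mid x_k\rangle\ge0$.

Let $(\xi_k)_{k\in\mathbb Z}$ be any finitely supported sequence. In the complexification of $\mathcal H$, put

$$X=\sum_k(\xi_k-\xi_{k-1})z^k,\qquad Y=\sum_k(B\xi_k-B\xi_{k-1})z^k.$$

Parseval's identity gives

$$-2\sum_k\langle W(\xi)_k\mid\xi_k\rangle=\int\Big(\frac p\gamma\|X\|^2+2\operatorname{Re}\langle qY\mid X\rangle\Big). \tag{3.3}$$

The Lipschitz property gives $\int\|Y\|^2\le\int\|X\|^2$. If $B$ is monotone, we also have

$$\int F_j\operatorname{Re}\langle Y\mid X\rangle=\sum_k\langle B\xi_k-B\xi_{k-j}\mid\xi_k-\xi_{k-j}\rangle\ge0.$$

In both cases of the lemma, Young's inequality therefore yields

$$\int2\operatorname{Re}\langle qY\mid X\rangle\ge\int2\operatorname{Re}\langle(q-\varphi)Y\mid X\rangle\ge-\int\Big(\ell+\frac{|q-\varphi|^2}\ell\Big)\|X\|^2.$$

By (3.2) and (3.3), there is $\delta>0$, independent of $\xi$, such that

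$$\sum_k\langle W(\xi)_k\mid\xi_k\rangle+\delta\sum_k\|\xi_k-\xi_{k-1}\|^2\le0. \tag{3.4}$$

Let $n\ge n_0$. Take $\xi_k=x_k$ for $0\le k\le n$, and $\xi_k=0$ otherwise. In the first sum of (3.4), the terms with $k<n_0$ do not depend on $n$, and those with $k>n$ vanish. Writing $\Delta_k=x_k-x_{k-1}$, we obtain

$$\sum_{k=n_0}^n\langle w_k\mid x_k\rangle+\delta\sum_{k=1}^n\|\Delta_k\|^2+\delta\|x_n\|^2\le C$$

with $C$ independent of $n$. So $(x_k)$ is bounded and both series converge.

The sequence $y=(1-T)D(T)Bx$ is square summable, and

$$\gamma w_k=-\Delta_k+\sum_j\alpha_j\Delta_{k-j}+\gamma(y_k-y_{k-1}).$$

Thus $w_k\to0$, and every weak sequential cluster point of $(x_k)$ is a solution. Next, we use the identities

$$\begin{aligned}2\langle\Delta_{k-j}\mid x_k\rangle&=\|x_{k-j}\|^2-\|x_{k-j-1}\|^2+\|\Delta_{k-j}\|^2+2\langle\Delta_{k-j}\mid x_k-x_{k-j}\rangle,\\ \langle y_k-y_{k-1}\mid x_k\rangle&=\langle y_k\mid x_k\rangle-\langle y_{k-1}\mid x_{k-1}\rangle-\langle y_{k-1}\mid\Delta_k\rangle.\end{aligned}$$

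They show that the increments of

$$E_k=\|x_k\|^2-\sum_j\alpha_j\|x_{k-j}\|^2-2\gamma\langle y_k\mid x_k\rangle$$

differ from $-2\gamma\langle w_k\mid x_k\rangle$ by a summable sequence. Hence $E_k$ has a limit $E$. Since $\langle y_k\mid x_k\rangle\to0$, we get

$$\limsup\|x_k\|^2\le E+\sigma\limsup\|x_k\|^2,\qquad\liminf\|x_k\|^2\ge E+\sigma\liminf\|x_k\|^2.$$

As $1-\sigma=\int p>0$, the sequence $\|x_k\|$ converges. The solution fixed at the start was arbitrary, so Opial's lemma applies. □

The third lemma produces the counterexamples. We say that (3.1) *has an $N$-cycle* if it has an orbit of least period $N$ on a problem in $\mathbb R^{N-1}$ for which $A$ is single-valued and Lipschitz, $B$ is $L$-Lipschitz, and $A+B$ is strongly monotone. Such a problem satisfies (S) and has a unique solution.

For balanced $c$, a *multiplier* for $\gamma L$ is a nonnegative function $\lambda\in\mathcal P$ such that

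$$\lambda\,(1-|b|^2)\le\frac p{\gamma L}+2\operatorname{Re}(qb)\quad\text{for all }\theta\text{ and all }b\in\mathbb C. \tag{3.5}$$

**Lemma 3.3.** *Let $c$ be balanced. If there is no multiplier for $\gamma L$, then (3.1) has an $N$-cycle for every sufficiently large prime $N$.*

*Proof.* Suppose that there is no $N$-cycle for infinitely many odd primes $N$. We construct a multiplier. For such an $N$, put $\Theta_N=\{2\pi l/N:1\le l<N\}$. For $\theta\in\Theta_N$ and $b\in\mathbb C$, let

$$\omega(\theta,b)=-\rho(z)/\gamma+(1-h(z))b,\qquad\text{so that}\qquad\operatorname{Re}\omega=-u\big(p/\gamma+2\operatorname{Re}(qb)\big).$$

Define the real vector

$$V(\theta,b)=\Big((1-\cos j\theta)\operatorname{Re}\omega(\theta,b),\ (1-\cos j\theta)(1-|b|^2)\Big)_{1\le j\le(N-1)/2}.$$

*Step 1: no convex combination of these vectors has all entries positive.* Suppose that $\sum_rt_rV(\theta_r,b_r)$ does. Define $N$-periodic sequences of complex vectors, with coordinates indexed by $r$, by

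$$x_{k,r}=\sqrt{t_r}\,e^{-ik\theta_r},\qquad\eta_{k,r}=b_rx_{k,r},\qquad w_{k,r}=\omega(\theta_r,b_r)x_{k,r}.$$

Regard them as real vectors. They satisfy $w=-\gamma^{-1}\rho(T)x+(1-h(T))\eta$. Positivity of the entries says that

$$\langle w_k-w_l\mid x_k-x_l\rangle>0,\qquad\|\eta_k-\eta_l\|<\|x_k-x_l\|\qquad(k\not\equiv l\bmod N).$$

These relations survive orthogonal projection onto the real span of the $x_k$. Since $x_0+\dots+x_{N-1}=0$, we may take all vectors in $\mathbb R^{N-1}$.

By Kirszbraun's theorem, $x_k\mapsto\eta_k$ extends to a $1$-Lipschitz map $B$. For small $\nu>0$, the map $x_k\mapsto x_k-\nu w_k$ is a strict contraction on a finite set, so it extends to a strict contraction $G$. Put $A=(\mathrm{Id}-G)/\nu-B$. Then $A+B$ is strongly monotone and $Ax_k=w_k-\eta_k$. Thus $(x_k)$ is an $N$-cycle, a contradiction.

*Step 2: a discrete multiplier.* Separate the convex hull of the vectors $V(\theta,b)$ from the open positive orthant. This gives $\mu_j,\kappa_j\ge0$, not all zero, such that the functions $U=\sum\mu_j(1-\cos j\theta)$ and $\Phi=\sum\kappa_jF_j$ satisfy

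$$\Phi\,(1-|b|^2)\le U\big(p/\gamma+2\operatorname{Re}(qb)\big)\qquad(\theta\in\Theta_N,\ b\in\mathbb C).$$

Because $N$ is prime, each $1-\cos j\theta$ is positive on $\Theta_N$. Taking $b=0$ shows that the $\mu_j$ are not all zero. We normalize $\sum\mu_j=1$, so that $0<U\le2$ on $\Theta_N$. Then $\lambda_N=\Phi/U$ satisfies (3.5) on $\Theta_N$, and

$$0\le\lambda_N\le C:=\max|p|/\gamma.$$

*Step 3: its Fourier coefficients are almost nonnegative.* For $j\le N/2$ we have

$$F_j(2\pi/N)=\frac{\sin^2(\pi j/N)}{\sin^2(\pi/N)}\ge\frac{4j^2}{\pi^2}=\frac4{\pi^2}F_j(0).$$

Hence $\Phi(0)\le\frac{\pi^2}4\Phi(2\pi/N)\le5C$.

Fix $\varepsilon>0$ and an integer $n\ge0$. By Lemma 2.1, the function $\Phi\cos n\theta/(U+\varepsilon)$ belongs to $\mathcal P$, and its sum over $\Theta_N\cup\{0\}$ is nonnegative. Its value at $0$ is at most $5C/\varepsilon$. On $\Theta_N$, Jensen's inequality gives

$$0\le\lambda_N-\frac\Phi{U+\varepsilon}=\frac{\varepsilon\lambda_N}{U+\varepsilon}\le C\sum_j\mu_j\frac\varepsilon{1-\cos j\theta+\varepsilon}.$$

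Each map $\theta\mapsto j\theta$ permutes $\Theta_N$ modulo $2\pi$. Therefore

$$\frac1N\sum_{\theta\in\Theta_N}\lambda_N(\theta)\cos n\theta\ge-\frac{5C}{N\varepsilon}-\frac CN\sum_{\theta\in\Theta_N}\frac\varepsilon{u+\varepsilon}. \tag{3.6}$$

*Step 4: passage to the limit.* Extend $\lambda_N$ to be constant on each arc $[\theta,\theta+2\pi/N)$ with $\theta\in\Theta_N$, and zero on the remaining arc. A subsequence converges weak-* in $L^\infty$ to some $\lambda$ with $0\le\lambda\le C$. By (3.6),

$$\int\lambda\cos n\theta\ge-C\int\frac\varepsilon{u+\varepsilon}.$$

The right-hand side tends to $0$ as $\varepsilon\downarrow0$, so all cosine coefficients of $\lambda$ are nonnegative.

For fixed $b$, inequality (3.5) is linear in $\lambda$ and has a continuous right-hand side. It therefore holds almost everywhere for the limit. Since $p$ is even and $q$ has real coefficients, it also holds for the even part of $\lambda$. By Lemma 2.1(3), that even part has a representative in $\mathcal P$. By continuity, this representative is a multiplier. □

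We now optimize over all weights. Suppose that $p(0)>0$, and that $\alpha_d>0$ if $d\ge1$. The function $\tau\mapsto\int\tau/(p-\tau)$ increases continuously from $0$ to $\infty$ on $(0,p(0))$, because $p-p(0)=O(\theta^2)$. We may thus define $\tau$, $g$, $D_*$ and $\Gamma$ by

$$\int\frac\tau{p-\tau}=1,\qquad p-\tau=g|D_*|^2,\qquad\Gamma=\sqrt{\tau g}, \tag{3.7}$$

where the middle formula is the Fejér–Riesz factorization. Since $1-\sigma=\tau+g\int|D_*|^2\ge\tau+g$, we have $\Gamma\le(1-\sigma)/2$. Let $c^*$ be the weight vector of length $d+2$ with $h=1-(1-z)^2D_*$.

**Theorem 3.1.** *Let $\alpha_1,\dots,\alpha_d\ge0$, with $\alpha_d>0$ if $d\ge1$. If $\sum(2j+1)\alpha_j\ge1$, then $s_S(c)=0$ for all weights $c$. Otherwise the following hold.*

1. *With the weights $c^*$, every $\gamma L<\Gamma$ is admissible under (S).*
2. *For every $m$, all weights $c\in\mathbb R^m$ and every $\gamma L\in(\Gamma,1)$, convergence fails on a finite-dimensional problem satisfying (S). If $c$ is balanced, there is an $N$-cycle for every sufficiently large prime $N$.*
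3. *If $c\ne c^*$, then $s_S(c)<\Gamma$.*

*Proof.* By Lemma 3.1, only balanced weights need to be considered.

Let $p(0)\le0$. Taking $b=0$ in (3.5), a multiplier would satisfy $\lambda(0)\le0$, and so $\lambda=0$ because $\lambda\in\mathcal P$. Then (3.5) would force $q=0$, contrary to $D(0)=1$. Lemma 3.3 gives $s_S(c)=0$.

Now let $p(0)>0$, and put $\ell=\tau/\Gamma=\sqrt{\tau/g}$. By (3.7),

$$\Gamma\Big(\ell+\frac{|D_*|^2}\ell\Big)=\tau+g|D_*|^2=p.$$

Claim 1 follows from Lemma 3.2 with $\varphi=0$.

For claim 2, let $c$ be any balanced weights, and suppose that $\lambda$ is a multiplier for $\gamma$. Put

$$f=\frac\tau{p-\tau}=\frac{\ell^2}{|D_*|^2},\qquad b_*=-\frac{\overline{zD_*(z)}}\ell.$$

Since $p-\tau=(1-\tau)-(1-p)$, Lemma 2.1(1) gives $f\in\mathcal P$. Moreover,

$$\int f=1,\qquad f|b_*|^2=1,\qquad\int fp=2\tau,\qquad\int fqb_*=-\ell\int\frac D{D_*}=-\ell.$$

The last equality holds because $D/D_*$ is holomorphic near the closed disc and equals $1$ at $z=0$. In particular, this integral does not depend on the weights.

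Take $b=b_*$ in (3.5), multiply by $f$, and integrate. With Lemma 2.1(2), we get

$$0\le\int\lambda(f-1)\le\frac{2\tau}\gamma-2\ell. \tag{3.8}$$

Hence $\gamma\le\Gamma$, and claim 2 follows from Lemma 3.3.

For claim 3, suppose that $s_S(c)=\Gamma$. By Lemma 3.3, there are multipliers for a sequence $\gamma_n\uparrow\Gamma$. They are bounded by $p/\gamma_n$. A weak-* limit and Lemma 2.1(3) give a multiplier $\lambda$ for $\Gamma$.

For this multiplier, both inequalities in (3.8) are equalities. So (3.5) is an equality at $b=b_*$ for every $\theta$. Thus $b_*$ minimizes $\lambda|b|^2+2\operatorname{Re}(qb)$, which gives $\lambda b_*+\overline q=0$. Equivalently, $D/D_*=\lambda/\ell$ on the circle. A function that is holomorphic near the closed disc and real on the circle is constant. Hence $D=D_*$ and $c=c^*$. □

We specialize this to the inertia used in [1].

**Corollary 3.1.** *Let $d=1$ and $\alpha_1=\alpha\in[0,1/3)$. Over all weights of any length,*

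$$\max_cs_S(c)=\tfrac12\sqrt{(1-3\alpha)(1+\alpha)}.$$

*The only maximizer is $c^\beta$ with $\beta=2\alpha/(1-\alpha)$. For method (1.2),*

$$s_S(c^{1/2})=\begin{cases}(1+\alpha)/3,&0\le\alpha\le1/8,\\ \sqrt{\alpha(2-7\alpha)},&1/8\le\alpha\le1/4,\\ 1-3\alpha,&1/4\le\alpha<1/3.\end{cases} \tag{3.9}$$

*Proof.* Here $p=1-\alpha-2\alpha\cos\theta$. With $\beta=2\alpha/(1-\alpha)$, conditions (3.7) hold for

$$D_*=1-\beta z,\qquad g=(1-\alpha)/2,\qquad\tau=g(1-\beta^2),$$

because $\tau/(p-\tau)$ is then the Poisson kernel. Theorem 3.1, with $d=0$ if $\alpha=0$, gives the first two claims.

For (1.2), the modulus $v=|q|$ ranges over $[1/2,3/2]$, and $p=1-\frac72\alpha+2\alpha v^2$. Let $s$ be the right-hand side of (3.9). In its three cases take, respectively,

$$\ell=\frac32,\qquad\ell=\sqrt{\frac{2-7\alpha}{4\alpha}},\qquad\ell=\frac12.$$

Then $\ell\in[1/2,3/2]$ and

$$p-s\Big(\ell+\frac{v^2}\ell\Big)=\Big(2\alpha-\frac s\ell\Big)(v^2-\ell^2).$$

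The first factor on the right equals $(16\alpha-2)/9$, $0$ and $8\alpha-2$, respectively. So the product is nonnegative, and Lemma 3.2 gives $s_S\ge s$.

Conversely, (3.5) with $|b|=1$ implies $2\gamma v\le p$. At a point where $v=\ell$, this says $\gamma\le s$. Lemma 3.3 gives $s_S\le s$. □

Under (S), the bound $(1-3\alpha)/3$ of [1] is therefore sharp at $\alpha=0$ and at no other $\alpha<1/3$. Under (M), we can also use the monotonicity of $B$ between two iterates, through the term $\varphi$ in Lemma 3.2. This changes the optimal weights.

**Theorem 3.2.** *Let $d=1$, $\alpha_1=\alpha\in[0,1)$ and $m\le3$.*

1. *For any weights, no $\gamma L\ge(1-\alpha)/2$ is admissible under (M).*
2. *If $\alpha\le1/5$ and $\beta=\alpha/(1-\alpha)$, then every $\gamma L<(1-\alpha)/2$ is admissible under (M) for the weights $c^\beta$. No other weights with $m\le3$ have this property.*

*Proof.* By Lemma 3.1, we may assume that $c=c^\beta$ for some real $\beta$. Then

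$$\operatorname{Im}h=2u\sin\theta\,(1-2\beta\cos\theta).$$

Claim 1 is Lemma 3.1 at $\theta=\pi/2$. If every $\gamma<(1-\alpha)/2$ is admissible, the same lemma gives

$$(1-\alpha)\sin\theta\,(1-2\beta\cos\theta)\le1-\alpha-2\alpha\cos\theta\qquad(0<\theta<\pi).$$

Equality holds at $\pi/2$, so the derivatives of the two sides agree there. This forces $\beta=\alpha/(1-\alpha)$.

Now let $\alpha\le1/5$ and take this $\beta$, which lies in $[0,1/4]$. Put $t=\cos\theta$, so that $p=(1-\alpha)(1-2\beta t)$. Choose $\ell=1$ and

$$\varphi=\frac\beta6(F_1+2F_2+F_3)=\beta+\frac{2\beta}3t(2+t).$$

Then $q-\varphi=z(1-2\beta t)-\frac{2\beta}3t(2+t)$. Expanding the square gives

$$\frac{2p}{1-\alpha}-1-|q-\varphi|^2=\frac{4\beta t^2}9\Big[6+3t-\beta(13+16t+7t^2)\Big].$$

The bracket is affine in $\beta$. It is positive at $\beta=0$ and equals $(1-t)(11+7t)/4\ge0$ at $\beta=1/4$. Hence (3.2) holds for every $\gamma<(1-\alpha)/2$. □

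In particular, with one inertial term, weights on the last three values never improve on the constant $1/2$ of FRB. Reaching one step further back does.

**Theorem 3.3.** *Assume (M). The sequence generated by Algorithm 3.1 converges weakly to a solution of (1.1) in each of the following cases:*

1. $d=0$, $\ c=\frac1{28}(54,-25,0,-1)$, *and* $\gamma L<\sqrt{7/27}=0.509\ldots$;
2. $d=4$, $\ (\alpha_1,\dots,\alpha_4)=\frac1{280}(1,3,6,10)$, $\ c=\frac1{13}(24,-10,0,-1)$, *and* $\gamma L<\frac{13\sqrt{130}}{280}=0.529\ldots$

*Proof.* In case 1, we have $p=1$ and $D=1+(2z+z^2)/28$. With $\varphi=F_2/28$,

$$28(q-\varphi)=z\big(27+4i\sin\theta\,(1+\cos\theta)\big).$$

Since $|\sin\theta\,(1+\cos\theta)|\le3\sqrt3/4$, we get

$$|q-\varphi|^2\le\frac{27^2+27}{28^2}=\frac{27}{28}.$$

So (3.2) holds with $\ell=\sqrt{27/28}$.

In case 2, we have $D=1+(2z+z^2)/13$. With $\varphi=F_4/13$,

$$13(q-\varphi)=10z-4-3z^{-1}-2z^{-2}-z^{-3}.$$

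Therefore

$$169|q-\varphi|^2=130-2(20\cos\theta+19\cos2\theta+16\cos3\theta+10\cos4\theta)=280p-130.$$

In particular $p>0$. For $\ell=\sqrt{130}/13$, we obtain $\ell+|q-\varphi|^2/\ell=280p/(13\sqrt{130})$, and (3.2) holds again. □

We close the section with two examples.

**Example 1:** Theorem 3.1 cannot be proved with affine operators $B$. Take $d=1$, $\alpha=2/7$ and $D=(1-z/2)^2$, that is, $c=(3,-\frac{13}4,\frac32,-\frac14)$. Then $p=\frac47|q|$.

If $B$ is affine, then $\|Y\|\le\|X\|$ pointwise in (3.3). Hence (3.4) holds whenever $2\gamma L|q|<p$, and the rest of the proof of Lemma 3.2 applies. So for $\gamma L<2/7$, the method converges on every problem satisfying (S) with affine $B$. Yet $\Gamma=3/14$, and the method has cycles on nonlinear problems for every $\gamma L\in(3/14,2/7)$.

**Example 2:** For $d=1$ and $\alpha=1/5$, the bounds on $\gamma L$ compare as follows.

| Weights | Hypothesis | Bound | Source and status |
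|---|---|---|---|
| $(\frac52,-2,\frac12)$ | (M) | $2/15\approx0.133$ | [1], sufficient |
| $(2,-1)$ | (S) | $1/5$ | [5], sufficient |
| $(\frac52,-2,\frac12)$ | (S) | $\sqrt3/5\approx0.346$ | Corollary 3.1, optimal over all $m$ |
| $(\frac94,-\frac32,\frac14)$ | (M) | $2/5$ | Theorem 3.2, optimal for $m\le3$ |

## 4. Conclusions

For constant nonnegative inertia and constant forward weights, we have found the best stepsize that stored values of $B$ can provide when only $A+B$ is maximally monotone. With $d$ inertial terms, values older than the last $d+2$ do not help. Under this hypothesis, the three values used in [1] are the right number for one inertial term, but the best weights depend on $\alpha$.

When both operators are monotone, we have found the best three-value method for $\alpha\le1/5$ and shown that a fourth value passes $1/(2L)$. We have not determined, under (M), the three-value optimum for $\alpha>1/5$ or the optimum over all lengths.
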